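# Sample Efficient Reinforcement Learning Without A Planning Window: The Price Of Hidden Luck

Claude

*Autonomous unpublished manuscript*

## Abstract

Malik, Pacchiano, Srinivasan and Li showed that video games can be learned with nonlinear policies when every mistake becomes fatal within $C$ steps, at a cost exponential in $C$. We give a guarantee that needs no such window and allows general rewards. We assume that the MDP has coverability $\Lambda$, and that an arbitrary nonlinear class contains one correct actor and critic, with a description of how chance moves that critic. We use no Bellman completeness, transition model or simulator.

Randomness that leaves the optimal value unchanged turns out to be free. Randomness that acts through $d$ publicly readable signals costs a factor of $d$, however often it occurs. Each of the remaining $D$ chance events costs a factor of $\Lambda$. For fixed $D$, our algorithm needs $A\,d\,\Lambda^{D+1}\,\mathrm{poly}(H,1/\epsilon)\log|\Theta|$ episodes, where $A$ is the number of actions, $H$ is the horizon and $\Theta$ is the class. We prove that the exponent $D+1$ is optimal. Every Generic Game of Malik et al. has $D=0$, so coverable Generic Games with a realizable critic have polynomial sample complexity.

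## 1 Introduction

Reinforcement learning (RL) with neural networks succeeds in games whose observations are continuous and whose dynamics are stochastic and nonlinear. Malik et al. [1] asked which property of these games is responsible. They modelled them as *Generic Games*, in which some policy wins almost surely. They then added the Effective Planning Window (EPW) condition, under which an unrecoverable position is lost within $C$ steps.

The EPW guarantee scales as $A^{2C+2}$. For Pong, the estimate given in [1] is $C\le 15$, and $C=15$ makes this factor exceed $10^{15}$ with three actions. The later effective horizon guarantees [2, 3] are also exponential in a lookahead depth. These conditions identify the games in which random exploration works. They do not cover games in which a mistake takes a long time to show.

Many games have another simple feature: once the game's random choices are fixed, the player can reach only a moderate number of positions at any time. This is captured by *coverability* [4]. Its polynomial guarantees, however, have relied on extra help, such as Bellman completeness, realizable density ratios or a simulator. The obstacle is that an agent sees each state only once. When its critic's value drops, it cannot tell whether the critic was wrong or the outcome was unlucky. This leads to our question.

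> **Which kinds of randomness make nonlinear RL hard, and how much does each kind cost?**

Our contributions are as follows.

- We introduce the Visible Luck condition. It constrains only the random fluctuations of the value under one optimal policy. It permits any number of fluctuations that can be read from a scoreboard, and $D$ arbitrary ones, which we call hidden gambles.
- We give an algorithm for coverable MDPs whose sample complexity is polynomial for every fixed $D$. It applies to Generic Games with arbitrarily long planning windows. It also applies to Exogenous Block MDPs whose latent dynamics are stochastic at every step, provided that few steps put value at risk.
- We prove a lower bound with the same exponent. Its instances can be won with probability close to one, so the almost sure win in a Generic Game is essential to our polynomial guarantee for these games.

## 2 Related Work

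**Short Lookahead.** The EPW theorem [1] needs only a policy class, and it does not need coverability. Our assumptions are therefore incomparable to its assumptions. Laidlaw et al. [2, 3] allow general rewards. In stochastic environments they use an action gap and regression assumptions for several Bellman backups.

**Coverability.** Polynomial bounds are known with Bellman completeness [4], with realizable density ratios [5], and with resets to visited states [6]. Realizability suffices under the stronger pushforward form of coverage [7, 8]. Coverability with only a policy class is subject to exponential lower bounds [9], and related access models are studied in [10]. Realizability is also known to help when transitions are deterministic [11], or when values are linear and have low variance [12]. Our class is arbitrary, and the optimal return may have constant variance.

**Exogenous Noise.** Polynomial bounds for Exogenous Block MDPs are known for nearly deterministic latent dynamics [13], for factored observations [14], and with resets [6].

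**Techniques.** Our optimistic weight update follows Zhang [15], and the proof of Proposition 1 follows the potential argument of [4]. Our lower bound conceals state variables by random encoding, as in [16, 17]. It also uses moment matching [18], with the square interpolation nodes of [19]. The main new device is to follow one hypothesis while testing other hypotheses that share its predictions.

## 3 Problem Formulation

### 3.1 Problem Statement

**Notation & Preliminaries.** The state space is an arbitrary measurable space, divided into levels $0,\dots,H-1$, with initial state $s_0$. There are $A$ actions. A *transition* is a tuple $z=(s,a,r,s')$, where the law of $(r,s')$ depends only on $(s,a)$. The state $s'$ either lies on the next level or is the terminal state $\bot$. Rewards are nonnegative and sum to at most one along any trajectory. Policies may be randomized and history dependent, and $J(\pi)$ is the expected return of $\pi$. We write $\Sigma^+$ for the pseudoinverse of a matrix $\Sigma$. All functions are assumed measurable.

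**Query Model.** Every episode starts at $s_0$, and no other resets are available. We count the episodes needed to find a policy within $\epsilon$ of optimal.

### 3.2 Visible Luck Condition

We begin with the condition of [4], stated for state distributions.

**Condition 1 (Coverability).** There are probability measures $\mu_0,\dots,\mu_{H-1}$ such that $\mathbb P^\pi(s_h\in E)\le\Lambda\mu_h(E)$ for every policy $\pi$, level $h$ and set $E$ of nonterminal states.

The learner knows a *scoreboard* $\psi$, which maps transitions to $\mathbb R^d$ with $d\ge1$. For example, $\psi$ may indicate how many points were scored and whether a life was lost. The learner also has a finite class $\Theta$ of hypotheses.

**Definition 1 (Hypothesis).** A hypothesis $\theta$ consists of:

- a deterministic policy $\pi_\theta$ and a critic $V_\theta$ with values in $[0,1]$;
- a payout $w_\theta(s)\in\mathbb R^d$ satisfying $|\langle w_\theta(s),\psi(z)\rangle|\le1$ for every transition $z$ from $s$;
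- a set $G_\theta$ of gamble states, and a counter $c_\theta(s)\in\{0,\dots,D\}$ that is positive on $G_\theta$.

We set $V_\theta(\bot)=c_\theta(\bot)=0$. The *increment* and the *luck* of $\theta$ on a transition $z$ are
$$
\Delta_\theta(z)=r+V_\theta(s')-V_\theta(s),\qquad
X_\theta(z)=\begin{cases}\langle w_\theta(s),\psi(z)\rangle,&s\notin G_\theta,\\ \Delta_\theta(z),&s\in G_\theta.\end{cases}
$$
Both lie in $[-1,2]$.

All of these functions may be nonlinear. If they are outputs of a network with $k$ parameters of fixed precision, then $\log|\Theta|=O(k)$.

**Definition 2 (Refutation).** Fix a tolerance $\zeta\ge0$. A transition $z$ *refutes* $\theta$ if $a=\pi_\theta(s)$ and either
$$
\Delta_\theta(z)<X_\theta(z)-\zeta\qquad\text{or}\qquad c_\theta(s')>c_\theta(s)-\mathbb I\{s\in G_\theta\}.
$$

**Condition 2 (Visible Luck With $D$ Hidden Gambles).** There is a $\theta^\star\in\Theta$ such that, at every state $s$, the transition produced by the action $\pi_{\theta^\star}(s)$ satisfies the following.

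(a) **No Unexplained Loss.** Almost surely it does not refute $\theta^\star$.

(b) **Fair Luck.** $|\mathbb E X_{\theta^\star}(z)|\le\zeta$.

In the main case, $\pi_{\theta^\star}$ is optimal, $V_{\theta^\star}$ is the optimal value function $V^\star$, and $\zeta=0$. Part (b) at a gamble state is then just the Bellman equation. The condition says that the scoreboard accounts for the losses of optimal play, except at up to $D$ steps that $\theta^\star$ recognizes in advance.

**The Magnitude Of $D$.** Every MDP admits such a hypothesis with $D=H$. At the other extreme, every Generic Game admits one with $D=0$ and $w=0$, however random its transitions are. Its critic is the indicator of the safe states. Appendix A gives this example and others.

**The Challenge Of Solving These Games.** Nothing is assumed about the other hypotheses or about other actions. A wrong hypothesis may look fair on all past data, yet be systematically unlucky when it is actually followed. Following it exposes the error, but we cannot afford to eliminate hypotheses one at a time.

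## 4 Main Results

Algorithm 1 maintains a distribution $p$ on $\Theta$, and follows a hypothesis drawn from $p$, called the *guide*. Coverability implies that the guide is rarely unusual among the hypotheses at the states that it visits. We use this in three ways.

1. A transition that refutes the guide usually refutes a noticeable fraction of $p$.
2. The guide's payout is a linear combination of other hypotheses' payouts, with small coefficients on average. Unfair visible luck for the guide is therefore evidence against many hypotheses.
3. Hidden luck need not be shared in this way. Just before a gamble, we therefore replace the guide by a random hypothesis that promises at least as much.

Each replacement narrows the distribution from which the guide is drawn. This is the source of the exponent $D$. The parameters are
$$
\beta=\frac{\epsilon}{12(D+1)H\Lambda},\qquad M=2A\Lambda\beta^{-D},\qquad \eta=\frac{\epsilon}{308H^2Md}.
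$$

---

**Algorithm 1**

Let $p_1$ be uniform on $\Theta$. For $t=1,\dots,n$, set $p=p_t$ and do the following.

**Play.** Draw a guide $g\sim p$ and set $j=0$. At each step $h$, with current state $s$:

1. If $s\notin G_g$, play $a=\pi_g(s)$. Let $W=\{\theta:s\notin G_\theta,\ \pi_\theta(s)=a\}$, and set
$$
\Sigma=\sum_{\theta\in W}p(\theta)w_\theta(s)w_\theta(s)^\top,\qquad \kappa_h(\theta)=\mathbb I\{\theta\in W\}\,w_g(s)^\top\Sigma^+w_\theta(s).
$$
2. Otherwise, increase $j$ by one and let
$$
\mathcal C=\{\theta:s\in G_\theta,\ c_\theta(s)\le D-j+1,\ V_\theta(s)\ge V_g(s)\}.
$$
If $p(\mathcal C)<\beta^j$, halt. If not, redraw $g\sim p(\cdot\mid\mathcal C)$ and play $a=\pi_g(s)$. Let $W=\{\theta\in\mathcal C:\pi_\theta(s)=a\}$, and set $\kappa_h(\theta)=\mathbb I\{\theta\in W\}/p(W)$.
3. If the observed transition $z_h$ refutes $g$, halt.

After halting, finish the episode with a fixed action. Set $\kappa_h=0$ at steps where no guide acted.

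**Update.** Let $\lambda_h(\theta)$ be $\eta\kappa_h(\theta)$ clipped to $[-\frac1{8H},\frac1{8H}]$. Set
$$
y_t(\theta)=\eta V_\theta(s_0)+\sum_h\big(\lambda_h(\theta)X_\theta(z_h)+2\lambda_h(\theta)^2\big),
$$
$$
p_{t+1}(\theta)=\frac1{Z_t}\,p_t(\theta)\,e^{y_t(\theta)}\,\mathbb I\{\text{no }z_h\text{ refutes }\theta\},
$$
where $Z_t$ is the normalizing constant.

**Return** the policy $\widehat\pi$ that picks $t\le n$ uniformly and runs **Play** with $p_t$.

---

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$, and suppose that Conditions 1 and 2 hold with $\zeta\le\eta\epsilon$. If*
$$
n\ \ge\ \frac{2464\,A\,d\,\Lambda H^2}{\epsilon^2}\left(\frac{12(D+1)H\Lambda}{\epsilon}\right)^{D}\log\frac{4|\Theta|}{\delta^2},
$$
*then with probability at least $1-\delta$, Algorithm 1 returns $\widehat\pi$ with $J(\widehat\pi)\ge V_{\theta^\star}(s_0)-\epsilon$.*

The proof is in Appendix B. The bound involves no planning window and no action gap. The following two consequences are derived in Appendix A.

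**Corollary 1 (Generic Games).** *Consider a Generic Game with coverability $\Lambda$. Let $\Theta$ be a class of pairs, each a deterministic policy and a set of states. Suppose that one pair consists of an almost surely winning policy and the set of states from which it wins almost surely. Then $O(A\Lambda H^2\epsilon^{-2}\log(2|\Theta|/\delta))$ episodes suffice to find an $\epsilon$-optimal policy with probability $1-\delta$.*

**Corollary 2 (Exogenous Block MDPs).** *Consider an Exogenous Block MDP with $S$ endogenous states per level and a realizable decoder class $\Phi$. Suppose that an optimal deterministic latent policy almost surely visits at most $D\le H$ states at which $r+V^\star(s')$ is not almost surely constant. Then $(2SAH/\epsilon)^{O(D+1)}\log(2|\Phi|/\delta)$ episodes suffice to find an $\epsilon$-optimal policy with probability $1-\delta$.*

Algorithm 1 enumerates $\Theta$. For Generic Games, it is enough to have an oracle that finds one hypothesis with zero training loss.

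**Proposition 1.** *In the setting of Corollary 1, let $V_\theta$ be the indicator of the set belonging to $\theta$. In episode $t$, play $\pi_{\theta_t}$ for any unrefuted $\theta_t$ with $V_{\theta_t}(s_0)=1$. With probability at least $1-\delta$,*
$$
\sum_{t=1}^n\big(1-J(\pi_{\theta_t})\big)\le 2A\Lambda H+H\sqrt{2A\Lambda n\log n\,\log(H|\Theta|/\delta)}.
$$

Some assumption like coverability is needed here, since the binary tree in [1, Proposition 1] is a hard Generic Game with a realizable policy and value function. Our second main result shows that the cost of hidden gambles is unavoidable too.

**Theorem 2.** *Fix integers $D\ge1$ and $K\ge2$, and let $\tau\in(0,1/4]$. There are $H=O(D^2\log K)$, $B=O(KD^4\log^3K)$, a class $\Theta$ with $\log|\Theta|=O(D\log K)$, and a family of MDPs with $B+1$ actions, such that each member satisfies:*

- *Condition 1 with $\Lambda=4B$;*
- *Condition 2 with $D$ hidden gambles, $w=0$ and $\zeta=0$, where $\pi_{\theta^\star}$ is optimal and $V_{\theta^\star}=V^\star$;*
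- *$V^\star(s_0)\ge1-\tau$.*

*Yet any algorithm that uses at most*
$$
\frac{B^2}{48}\left(\frac{\tau K}{7D}\right)^D-1
$$
*episodes returns, on some member of the family, a policy whose expected value is at most $3/8$.*

The proof is in Appendix C. In this family $A$ and $\Lambda$ have the same order. For fixed $D$ and $\tau$ and constant accuracy, Theorems 1 and 2 both give $A\Lambda^{D+1}$ up to logarithmic factors.

The choice $\tau=K^{-1/2}$ shows that Corollary 1 does not extend to games that are only nearly winnable. The optimal policy then loses with inverse polynomial probability, but the sample complexity exceeds any fixed polynomial once $D$ is large enough.

## 5 Discussion

In a coverable game with a realizable actor and critic, neither long delays nor stochastic transitions alone make learning hard. In the model studied here, the optimal exponent is set by the number of chance events whose effect on the value cannot be read from a scoreboard.

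Several questions remain. First, the class must represent the payouts and gamble states as well as the policy and value. We have not tested these assumptions on gaming benchmarks. Second, we have an oracle-based algorithm only for Generic Games, and one for general visible luck would be valuable. Third, Corollary 2 is polynomial only for fixed $D$. We do not determine whether all Exogenous Block MDPs have polynomial sample complexity.

## A Games Satisfying The Conditions

**Coverability.** Suppose that a game is a deterministic function of the actions and a random seed. Suppose also that, for each seed, at most $\Lambda$ states can occur on each level. Define $\mu_h$ by drawing a seed and then one of these states uniformly. Condition 1 follows. For instance, in a skiing game with randomly placed gates, $\Lambda$ counts the possible configurations of the skier, regardless of the number of possible courses.

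**Generic Games.** In a Generic Game [1], failure states end the episode. The only reward is a unit reward at a non-failure state on the last level, and some policy wins almost surely.

Associate with each pair in Corollary 1 the indicator critic of its set, with $w=0$, $G=\emptyset$ and $c=0$. Consider the correct pair. From a state in its set, the policy almost surely stays in the set or collects the reward, so $\Delta=0$. From any other state, $\Delta\ge0$. Thus Condition 2 holds with $D=0$, $d=1$, $\zeta=0$ and $V_{\theta^\star}(s_0)=1$. Theorem 1 gives Corollary 1.

**Random Scores And Unavoidable Deaths.** Suppose that each transition has a readable outcome $o\in\{1,\dots,d\}$. Suppose also that, under the optimal action, $r+V^\star(s')$ is determined by $s$ and $o$. Let $\psi$ be the $o$-th standard basis vector, and let $w(s)$ list the resulting increments. This hypothesis satisfies (a) and (b) with $D=0$, even if the value is at risk on every step.

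**Realizable Action Values.** Suppose that $Q^\star\in\mathcal F$, and that $r+V^\star(s')$ is almost surely constant under optimal actions outside an unknown set of $D$ levels. For each $f\in\mathcal F$ and each set of $D$ levels, take the greedy policy of $f$ and the critic $\max_af(\cdot,a)$. Let $w=0$, let the states on the chosen levels be the gambles, and let the counter be the number of chosen levels that remain. Condition 2 holds with $|\Theta|\le|\mathcal F|H^D$.

**Exogenous Block MDPs.** Here the observation encodes an endogenous state and an exogenous state [13]. The endogenous state follows a tabular MDP that determines the rewards. The exogenous state evolves independently of it and of the actions. Some $\phi\in\Phi$ recovers the endogenous state. A random start is treated as a transition from a dummy state $s_0$.

Pairing a uniform endogenous state with an independent draw of the exogenous state gives $\Lambda\le S$. Let $\Theta$ consist of all decoders in $\Phi$ composed with tabular hypotheses that have $w=0$ and critic values in $\zeta\mathbb Z$, where $\zeta=\eta\epsilon$. Then
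$$
\log|\Theta|\le\log|\Phi|+SH\log\big(2A(D+1)(1+1/\zeta)\big).
$$

To obtain $\theta^\star$, use the true decoder and the given optimal policy. On the latent states that this policy can reach:

- round $V^\star$ down to a multiple of $\zeta$;
- declare a gamble wherever $r+V^\star(s')$ is not almost surely constant;
- let the counter be the largest possible number of remaining gambles.

On all other states, use value $0$, counter $D$ and no gamble. Rounding changes each increment by at most $\zeta$, so Condition 2 holds with $V_{\theta^\star}(s_0)\ge V^\star(s_0)-\zeta$. Theorem 1 gives a $2\epsilon$-optimal policy, and rescaling $\epsilon$ proves Corollary 2.

## B Upper Bound Proof

Let $J_t$ be the expected return of **Play** with $p_t$. The theorem rests on the following bound for the normalizing constant.

**Lemma 1.** *Conditionally on the earlier episodes, $\mathbb E Z_t\le1+\eta(J_t+5\epsilon/8)$.*

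We first derive the theorem, and then prove the lemma.

### B.1 Proof Of Theorem 1

Almost surely $\theta^\star$ is never refuted. Since $p_1(\theta^\star)=1/|\Theta|$ and $p_{n+1}(\theta^\star)\le1$,
$$
\sum_t y_t(\theta^\star)\le\log|\Theta|+\sum_t\log Z_t. \tag{1}
$$

By Lemma 1, the product $\prod_tZ_te^{-\eta(J_t+5\epsilon/8)}$ has expectation at most one. Markov's inequality gives, with probability at least $1-\delta/2$,
$$
\sum_t\log Z_t\le\eta\sum_t(J_t+5\epsilon/8)+\log(2/\delta). \tag{2}
$$

The number $\lambda=\lambda_h(\theta^\star)$ is determined before the outcome of step $h$ is drawn. It is zero unless the action is $\pi_{\theta^\star}(s_h)$. Write $X=X_{\theta^\star}(z_h)\in[-1,2]$. Conditionally on the past and on the action, Condition 2(b) and Hoeffding's lemma give
$$
\mathbb E\exp\big(-\lambda X-2\lambda^2-|\lambda|\zeta\big)\le1.
$$
In each episode, $\sum_h|\lambda_h|\zeta\le\eta\epsilon/8$. We multiply over all steps and apply Markov's inequality again. With probability at least $1-\delta/2$,
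$$
\sum_ty_t(\theta^\star)\ge n\eta\big(V_{\theta^\star}(s_0)-\epsilon/8\big)-\log(2/\delta). \tag{3}
$$

Combining (1), (2) and (3),
$$
J(\widehat\pi)=\frac1n\sum_tJ_t\ge V_{\theta^\star}(s_0)-\frac{3\epsilon}4-\frac{\log(4|\Theta|/\delta^2)}{n\eta}.
$$
The stated sample size makes the last term at most $\epsilon/4$. ∎

### B.2 Proof Of Lemma 1

Fix an episode and drop the index $t$. Let $\rho$ be the $p$-mass of the hypotheses refuted during the episode. Define
$$
\overline V=\sum_\theta p(\theta)V_\theta(s_0),\qquad Y=\sum_{h,\theta}p(\theta)\kappa_h(\theta)X_\theta(z_h),\qquad Q=\sum_{h,\theta}p(\theta)\kappa_h(\theta)^2.
$$
We use two auxiliary lemmas.

**Lemma 2.** $\ \overline V+\mathbb EY\le J+H\zeta+3\,\mathbb P(\mathrm{halt})$.

**Lemma 3.** *We have $\mathbb EQ\le2HMd$. Moreover, for every $\gamma>0$,*
$$
\mathbb P(\mathrm{halt})\le DH\Lambda\beta+HM\gamma+\mathbb E\rho/\gamma.
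$$

Clipping ensures that $|\lambda_hX_\theta+2\lambda_h^2|\le3|\lambda_h|$. Hence $|y|\le\eta+3/8\le1$, and so $1/3\le e^y\le1+y+y^2$. By Cauchy–Schwarz,
$$
y^2\le2\eta^2+18H\eta^2\sum_h\kappa_h^2.
$$
The inequality $(|x|-b)_+\le x^2/(4b)$, with $b=1/(8H)$, gives $|\lambda_h-\eta\kappa_h|\le2H\eta^2\kappa_h^2$. Therefore
$$
\sum_\theta p(\theta)y(\theta)\le\eta(\overline V+Y)+(4H+2)\eta^2Q.
$$
Deleting the refuted hypotheses removes at least $\rho/3$ from $\sum_\theta p(\theta)e^{y(\theta)}$. It follows that
$$
Z\le1+\eta(\overline V+Y)+2\eta^2+24H\eta^2Q-\rho/3.
$$

Now take expectations, and apply Lemmas 2 and 3 with $\gamma=9\eta$. The terms involving $\rho$ cancel, leaving
$$
\mathbb EZ\le1+\eta\big(J+H\zeta+3DH\Lambda\beta+77\eta H^2Md\big).
$$
The three error terms are at most $\epsilon/8$, $\epsilon/4$ and $\epsilon/4$ respectively. ∎

### B.3 Proof Of Lemma 2

Call a step *guided* if a guide chooses its action. Let $g_h$ be the guide at the start of step $h$, and let $g_{h+1}$ be the guide that chooses the action. They can differ only at a gamble. We first show that
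$$
\mathbb EY=\mathbb E\sum_{h\text{ guided}}X_{g_{h+1}}(z_h). \tag{4}
$$

At a step without a gamble, the guide $g$ lies in $W$ and has positive mass. Thus $w_g(s)$ lies in the range of $\Sigma$, and
$$
\sum_\theta p(\theta)\kappa_h(\theta)X_\theta(z_h)=w_g(s)^\top\Sigma^+\Sigma\,\psi(z_h)=X_g(z_h).
$$
At a gamble, the transition depends on the new guide only through its action. Given $z_h$ and everything before the redraw, the new guide therefore has law $p(\cdot\mid W)$. The same sum is then the conditional expectation of $X_{g_{h+1}}(z_h)$. This proves (4).

A redraw never lowers the guide's value at the current state. So every guided step that does not refute its guide satisfies
$$
X_{g_{h+1}}(z_h)\le r_h+V_{g_{h+1}}(s_{h+1})-V_{g_h}(s_h)+\zeta.
$$
If the episode does not halt, these bounds telescope to at most $\sum_hr_h-V_{g_0}(s_0)+H\zeta$. If it halts, there remain one critic value, which is at most $1$, and possibly the luck of one refuting step, which is at most $2$. Any later rewards are nonnegative. Since $\mathbb EV_{g_0}(s_0)=\overline V$, taking expectations proves the lemma. ∎

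### B.4 Proof Of Lemma 3

Until the episode halts, $c_g(s)\le D-j$ at the start of every step. This holds initially, and the definitions of $\mathcal C$ and of refutation preserve it. Counters are positive at gambles, so $j$ never exceeds $D$.

**A change of measure.** Let $f_\theta\ge0$ be functions satisfying $\sum_\theta p(\theta)f_\theta\le u$ pointwise. If they are functions of states, we claim that
$$
\mathbb E\big[f_{g_h}(s_h)\,\mathbb I\{\text{step }h\text{ starts unhalted after exactly }j\text{ redraws}\}\big]\le\beta^{-j}\Lambda u. \tag{5}
$$
If they are functions of transitions, we claim that
$$
\mathbb E\big[f_{g_{h+1}}(z_h)\,\mathbb I\{h\text{ guided}\}\big]\le Mu. \tag{6}
$$

Let $\sigma^{j,\theta}$ be the policy that runs **Play** until the $j$-th redraw is due, and follows $\pi_\theta$ from then on. The initial draw counts as $j=0$. Whatever the history, the $j$-th redraw selects $\theta$ with probability at most $\beta^{-j}p(\theta)$. Hence the left side of (5) is at most
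$$
\beta^{-j}\sum_\theta p(\theta)\,\mathbb E^{\sigma^{j,\theta}}f_\theta(s_h)\le\beta^{-j}\Lambda\int\sum_\theta p(\theta)f_\theta\,d\mu_h\le\beta^{-j}\Lambda u.
$$
For functions of transitions, use the same argument with
$$
\mathbb E^\sigma f_\theta(z_h)\le\Lambda\sum_a\int\mathbb E[f_\theta(z)\mid s,a]\,d\mu_h(s).
$$
This bounds the contribution of the $j$-th guide by $\beta^{-j}A\Lambda u$. Since $\sum_{j=0}^D\beta^{-j}\le2\beta^{-D}$, we obtain (6).

**Second moments.** At a step without a gamble, $W$ and $\Sigma$ are functions of $(s,a)$, and
$$
\sum_\theta p(\theta)\kappa_h(\theta)^2=w_g(s)^\top\Sigma^+w_g(s).
$$
The functions $f_\theta=\mathbb I\{\theta\in W\}\,w_\theta(s)^\top\Sigma^+w_\theta(s)$ have $p$-average $\mathrm{tr}(\Sigma^+\Sigma)\le d$. By (6), these steps contribute at most $Md$ per level to $\mathbb EQ$.

At a gamble, the sum equals $1/p(W)$. The action corresponding to $W$ is chosen with probability $p(W)/p(\mathcal C)$. The conditional expectation of the sum is thus at most $A/p(\mathcal C)\le M$. Summing over levels gives $\mathbb EQ\le2HMd$.

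**Halting at a gamble.** Fix $j\in\{1,\dots,D\}$. Let $f_\theta(s)$ be the indicator that $s\in G_\theta$, that $c_\theta(s)\le D-j+1$, and that the set $\mathcal C$ formed with guide $\theta$ has mass below $\beta^j$.

For fixed $s$, all hypotheses with $f_\theta(s)=1$ belong to the set $\mathcal C$ of the one among them with the smallest value. So $\sum_\theta p(\theta)f_\theta(s)\le\beta^j$. By (5), applied with $j-1$ redraws, the probability of halting for this reason at a given level is at most $\Lambda\beta$. Summing over $j$ and $h$ gives $DH\Lambda\beta$.

**Halting at a refutation.** Let $f_\theta(z)$ be the indicator that $z$ refutes $\theta$ and that the total mass refuted by $z$ is at most $\gamma$. Its $p$-average is at most $\gamma$. By (6), the guide is refuted by such a transition with probability at most $HM\gamma$. Any other refutation implies $\rho>\gamma$, which has probability at most $\mathbb E\rho/\gamma$. ∎

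## C Lower Bound Proof

Each hypothesis will watch its own *track* in the observation. One track controls the reward, and the others are decoys. A decoy responds only to the most recent action, which keeps coverability small. Almost all decoys die at each gamble. Nevertheless, the gambles of a decoy look exactly fair, unless the learner has kept that particular decoy switched on for a long time.

### C.1 Construction

Set
$$
T=7+\lceil(D+2)\log_2K\rceil,\qquad H=D(T+1)+3,\qquad B=4HKT^2,\qquad\alpha=\tau/D.
$$
Let $m_0=1$, and let $m_i=Ki^2$ for $1\le i\le T$. Then $m_i/B\le1/(4H)$. The following lemma is proved in Appendix C.4.

**Lemma 4.** *There are a distribution $(P_i)_{i=0}^T$ and numbers $e_i\in[0,1]$ such that:*

(a) *$\sum_iP_i(1-e_i)\le7/(K\alpha)$;*

(b) *$\sum_iP_i(e_i-\alpha)F(m_i)=0$ for every polynomial $F$ of degree at most $T$ with $F(0)=0$.*

The actions are $1,\dots,B$ and *quit*. Divide the levels $1,\dots,H-1$ into $D$ blocks of $T+1$ levels, followed by two closing levels. Call the last level of each block a *toss level*.

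**Tracks.** A track is alive or dead, and it is on or off. It receives a fresh type $i\sim P$ in each block, and has type $0$ on the closing levels. Its *display* shows whether it is on. If it is on, the display also shows a fresh uniform key in $\{1,\dots,B\}$. At level $1$, every track is alive and on.

Under an action $a\in\{1,\dots,B\}$, a track of type $i$ *hits* with probability
$$
\begin{cases}1,&\text{if it is on and }a\text{ is its key},\\ (m_i-1)/(B-1),&\text{if it is on and }a\text{ is not its key},\\ m_i/B,&\text{if it is off}.\end{cases}
$$
At a toss level, a living track independently dies with probability $e_i$. Death is permanent. A track is on at the next level exactly when it has hit and is still alive.

A *decoy* implements these rules with randomness drawn in advance. Draw its types and deaths. For each level $h$, draw a uniform subset $E_h\subseteq\{1,\dots,B\}$ of size $m_i$, and a uniform key in $E_h$. The decoy hits exactly when $a_h\in E_h$. Given this data, its display depends only on the level and the preceding action.

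The *true track* uses fresh randomness for its keys, hits and deaths. It follows the same rules, with one exception. If it is on at a toss level and its key is played, then it dies with probability $\alpha$, regardless of its type.

**The MDP.** Let
$$
N_0=B^2\left(\frac{\tau K}{7D}\right)^D,\qquad N=\lceil N_0^2H\log B\rceil.
$$
A member of the family is specified by a true index $\theta^\star\in\{1,\dots,N\}$ and by one *table* for each seed in a large finite set. A table contains the data of $N-1$ decoys, the types of the true track, and a mask bit for each level.

From $s_0$, every action draws a uniform seed and leads to level $1$. A state records:

- the level and the seed;
- the preceding action, with a fixed dummy value at level $1$;
- the displays of all $N$ tracks, with the true track in position $\theta^\star$;
- the alive bit of the true track, XORed with the current mask bit.

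For fixed tables, this defines an MDP on the reachable states.

Quitting at level $h\ge1$ ends the episode with reward $q_h=(H-1-h)/(4H)$. At level $H-1$, the reward is $1$ if the true track is on and its key is played. All other rewards are zero.

**The class.** Let $v_{H-1}=1$. Set $v_h=(1-\alpha)v_{h+1}+\alpha q_{h+1}$ at toss levels, and $v_h=v_{h+1}$ at other levels. Then $v_h\ge(1-\alpha)^D\ge1-\tau$.

Hypothesis $\theta\in\{1,\dots,N\}$ reads track $\theta$. If the track is on, it plays the key and predicts $v_h$. If the track is off, it quits and predicts $q_h$. At $s_0$ it plays a fixed action and predicts $v_0$. Its gamble states are those on toss levels where its track is on. Its counter is the number of remaining toss levels, including the current level, and its payout is zero.

### C.2 Verifying The Conditions

An action other than the displayed key of the true track leaves that track on at the next level with probability at most $1/(4H)$. By backward induction, its optimal action value is at most $1/(4H)+q_{h+1}=q_h$. Quitting attains $q_h$, and playing the displayed key attains $v_h>q_h$. Thus $\pi_{\theta^\star}$ is optimal and $V_{\theta^\star}=V^\star$. The increments of $\theta^\star$ vanish away from its gamble states and have mean zero at them. Condition 2 holds with $\zeta=0$.

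For fixed tables, a state on level $h$ is determined by the seed, the preceding action, and the true track's alive bit, on bit and displayed key. Let $\mu_h$ draw these uniformly. Under every policy, the seed is uniform and a displayed key is freshly uniform. The remaining variables take at most $4B$ values. Condition 1 holds with $\Lambda=4B$.

### C.3 Proof Of Theorem 2

Draw $\theta^\star$ uniformly, and draw the tables independently, with uniform mask bits. Suppose that the learner uses $n\le N_0/48-1$ episodes. Run its output policy for one further episode.

Take the seed set so large that a seed repeats with probability at most $1/16$. Up to this probability, we may assume that every episode has a fresh table. The masked bits are then independent fair coins.

Call a track *exposed* in an episode if either:

- it is on at every level of some block; or
- it is on at level $H-1$ and its key is played.

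**The true track looks like a decoy until it is exposed.** Fix a sequence of actions. We claim that every sequence of displays without exposure has the same probability for the true track as for a decoy.

We compare the joint law of the displays and the alive bit, one block at a time. The two rules differ only when the track is on at a toss level and its key is played. In that case, the track has been alive throughout the block. Under the decoy rule, the posterior probability of type $i$ is proportional to $P_iF(m_i)$. Here $F$ is the product of the probabilities of the $T$ observed hits and misses in the block, each of which is affine in $m$.

The track is not exposed, so it was off at some level of the block and on at the next. This step contributes the factor $m/B$, and hence $F(0)=0$. By Lemma 4(b), the conditional probability of death is
$$
\frac{\sum_iP_ie_iF(m_i)}{\sum_iP_iF(m_i)}=\alpha.
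$$
This agrees with the true rule. The next block does not use the old type, so the claim follows by induction.

Now consider a reference experiment in which all $N$ tracks are decoys, the masked bits are fair coins, and only quitting is rewarded. In both experiments, the probability of a transcript factors into the learner's action probabilities, the probabilities of the seeds and masked bits, and the display probabilities of the individual tracks. A transcript in which $\theta^\star$ is never exposed therefore has the same probability in both. Consequently, the probability that $\theta^\star$ is exposed is also the same in both.

**Few decoys are exposed.** Fix a sequence of actions without quitting. A decoy that is on throughout a block makes $T$ hits, which has probability at most $(4H)^{-T}$. Exposure at the last level requires surviving $D$ tosses, making a hit with type $0$, and having the played key. By Lemma 4(a), the exposure probability is at most
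$$
D(4H)^{-T}+\frac1{B^2}\left(\frac7{K\alpha}\right)^D\le\frac2{N_0}.
$$
Here we used $DN_0\le16H^7K^{D+2}\le(4H)^T$.

The $N$ decoys are independent, there are at most $B^H$ action sequences, and quitting creates no further exposures. By Hoeffding's maximal inequality, the expected maximum over action sequences of the exposed fraction is at most
$$
\frac2{N_0}+\sqrt{\frac{H\log B}{2N}}\le\frac3{N_0}.
$$
This also bounds the exposed fraction for an adaptive learner. The reference experiment does not depend on $\theta^\star$. So $\theta^\star$ is exposed in one of the $n+1$ episodes with probability at most $3(n+1)/N_0\le1/16$.

Without exposure, the return of the final episode is at most $1/4$. The expected value of the output policy is therefore at most $1/4+1/16+1/16=3/8$. This is an average over the family, so the same bound holds for some member. ∎

### C.4 Proof Of Lemma 4

Let $\ell_i=\prod_{j\ne i}m_j/(m_j-m_i)$. Lagrange interpolation gives $\sum_i\ell_iF(m_i)=F(0)$ whenever $\deg F\le T$. We have $\ell_0\ge1$. For $i\ge1$,
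$$
|\ell_i|=\frac1{Ki^2-1}\prod_{\substack{1\le j\le T\\ j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac1{Ki^2-1}\cdot\frac{2(T!)^2}{(T-i)!\,(T+i)!}\le\frac4{Ki^2}.
$$
Hence $\sum_{i\ge1}|\ell_i|\le7/K$. Define
$$
P_0=\frac{\ell_0}{(1-\alpha)L},\quad e_0=1,\qquad P_i=\frac{|\ell_i|}{\alpha L},\quad e_i=\alpha(1+\operatorname{sign}\ell_i)\quad(i\ge1),
$$
where $L\ge1$ normalizes $P$. Then $P_i(e_i-\alpha)=\ell_i/L$ for every $i$, which proves (b). Also $\sum_iP_i(1-e_i)\le\sum_{i\ge1}P_i\le7/(K\alpha)$, which proves (a). ∎

## D Proof Of Proposition 1

The hypothesis $\theta^\star$ is always an admissible choice. If episode $t$ does not refute $\theta_t$, then its increments are nonnegative and its return is $1$. It therefore suffices to bound the refutation probabilities.

Fix a level $h$. Let $\Gamma=A\Lambda$, and let $\nu$ be the product of $\mu_h$ and the uniform distribution on actions. Let $x_t\le\Gamma$ be the density with respect to $\nu$ of $(s_h,a_h)$ under $\pi_{\theta_t}$, and put $U_t=\sum_{i<t}x_i$. Let $f_\theta(s,a)$ be the probability that a transition from $(s,a)$ refutes $\theta$.

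Since $(1-u)e^u\le1$, the process
$$
\mathbb I\{\theta\text{ is not refuted on level }h\text{ before episode }t\}\,\exp\Big(\int U_tf_\theta\,d\nu\Big)
$$
is a nonnegative supermartingale. Apply Ville's inequality and a union bound over $\theta$ and $h$. With probability at least $1-\delta$, for all $t$ and $h$,
$$
\int U_tf_{\theta_t}\,d\nu\le\iota:=\log(H|\Theta|/\delta).
$$

Pointwise, $\sum_tx_t\,\mathbb I\{U_t<\Gamma\}\le2\Gamma$. The inequality $u\le2\log(1+u)$ on $[0,1]$ also gives
$$
\sum_t\frac{x_t^2}{U_t}\,\mathbb I\{U_t\ge\Gamma\}\le2\Gamma\sum_{t:\,U_t\ge\Gamma}\log\frac{U_{t+1}}{U_t}\le2\Gamma\log n.
$$
By Cauchy–Schwarz and $f_\theta^2\le f_\theta$,
$$
\sum_t\int x_tf_{\theta_t}\,d\nu\le2\Gamma+\sqrt{2\Gamma\log n}\,\sqrt{n\iota}.
$$
Summing over the $H$ levels completes the proof. ∎
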